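\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{cd}{Causality}
\newtheorem*{wc}{Worst-Case Charge}
\newtheorem*{ac}{Average Charge}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Roots}{\mathrm{Roots}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\Sh}{\mathcal{S}}

\begin{document}

\title{An Average-Distortion Local Lemma for Focused Stochastic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local lemma of Achlioptas, Iliopoulos and Kolmogorov gives a condition under which a focused local search algorithm with traceable flaw choice converges quickly. It charges each flaw for the largest distortion that its actions inflict on a background measure. We show that the same condition bounds the expected running time when this charge is lowered to an \emph{average charge}, defined by the greatest increase in relative entropy that addressing the flaw can produce. A family of intermediate charges gives exponential tails and has the original theorem as its endpoint. We strengthen the point-to-set condition of Achlioptas, Iliopoulos and Sinclair and the algorithmic form of Shearer's condition in the same way. There are instances that satisfy the new condition while the earlier ones fail by an arbitrarily large factor under every measure. For undirected causality graphs the average charge is best possible: if each flaw is addressed by a prescribed random move then, boundary cases aside, fast convergence can be guaranteed exactly when the average charges of the moves satisfy Shearer's condition. As an application, we show that recoloring edges uniformly at random from preassigned palettes finds acyclic edge colorings with $(1+o(1))\Delta$ colors in graphs of maximum degree $\Delta$ and degeneracy $o(\Delta)$.
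\end{abstract}

\section{Introduction}

Consider a finite set $\Omega$ of states, together with non-empty subsets $f_1,\ldots,f_m$ called \emph{flaws}. Write $U(\sigma)=\{i:\sigma\in f_i\}$ for the flaws present in a state $\sigma$. We seek a \emph{flawless} state, one with $U(\sigma)=\emptyset$. The Lov\'asz Local Lemma (LLL)~\cite{EL} shows that such a state exists if, under some probability measure $\mu$ on $\Omega$, the flaws are unlikely and have few dependencies. For undirected dependency graphs, Shearer~\cite{Shearer} determined exactly how unlikely they need to be.

Moser and Tardos~\cite{MT} made the LLL constructive for product measures. Theirs is a \emph{focused} algorithm, in the language of Achlioptas and Iliopoulos~\cite{AI}. Such an algorithm draws its first state $\sigma_1$ from a distribution $\theta$. While the current state $\sigma$ is flawed, it picks some $i\in U(\sigma)$ as a function of the trajectory so far and \emph{addresses} $f_i$, moving to $\tau$ with probability $\rho_i(\sigma,\tau)$. We call $(\sigma,\tau)$ an \emph{$i$-arc} if $\sigma\in f_i$ and $\rho_i(\sigma,\tau)>0$. Dependence between flaws is replaced by the following notion.

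\begin{cd}
An $i$-arc $(\sigma,\tau)$ \emph{introduces} the flaws in $U(\tau)\setminus(U(\sigma)\setminus\{i\})$. The set of all flaws introduced by $i$-arcs is denoted by $\Gamma(i)$.
\end{cd}

Harvey and Vondr\'ak~\cite{HV} handled every measure $\mu$ that comes with \emph{resampling oracles}, that is, with transitions $\rho_i$ that turn $\mu(\cdot\mid f_i)$ into $\mu$. Achlioptas, Iliopoulos and Kolmogorov~\cite{AIK} then dropped this requirement. Their theorem accepts any transitions and any measure $\mu>0$. In its condition, $\mu(f_i)$ is multiplied by the largest factor by which addressing $f_i$ inflates the probability of a state.

\begin{wc}[\cite{AIK}]
$\displaystyle \gamma_i=\max_{\tau\in\Omega}\frac{1}{\mu(\tau)}\sum_{\sigma\in f_i}\mu(\sigma)\rho_i(\sigma,\tau)$.
\end{wc}

Later work has mostly refined the way in which these charges are combined. Kolmogorov~\cite{Kol} proved that Shearer's condition on the $\gamma_i$ suffices for undirected causality graphs. Achlioptas, Iliopoulos and Sinclair~\cite{AIS} split each charge according to the set of flaws introduced, and their point-to-set condition is the general criterion used in recent work such as~\cite{HMRST}. Commutativity~\cite{Kol,HIK} frees the choice of flaw. In all these results the charge is a maximum over states. So a single bad outcome of an action can determine the charge, however good the other outcomes are.

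Yet a long run cannot keep drawing its worst outcome. Achlioptas, Iliopoulos and Vlassis~\cite{AIV} exploited this in their work on noisy control, where progress is measured by the Shannon entropy of the actions. Their analysis has no background measure and counts the arcs entering a state in the worst case. They observe that the resulting quantity is incomparable with $\gamma_i$.

In this paper we show that the local lemma holds with the following quantity, which improves on both. Here $\KL$ is relative entropy, in nats, and $\nu\rho_i$ is the law of the state obtained by sampling from $\nu$ and addressing $f_i$.

\begin{ac}
With the maximum taken over all probability distributions $\nu$ on $f_i$,
\begin{equation}\label{eq:kappa}
\ln\kappa_i=\max_{\nu}\ \bigl[\,\KL(\nu\rho_i\,\|\,\mu)-\KL(\nu\,\|\,\mu)\,\bigr]\enspace .
\end{equation}
\end{ac}

The average is over the randomness of the step, while the law of the state before the step remains adversarial. One always has $\mu(f_i)\le\kappa_i\le\gamma_i$. Hence nothing changes for resampling oracles, and the gain concerns algorithms that do distort the measure.

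We prove that the main theorem of~\cite{AIK} holds with $\kappa_i$ in place of $\gamma_i$, as a bound on the expected running time, and we prove the corresponding statements for the point-to-set and Shearer conditions. We also prove a converse for undirected causality graphs. Whatever random moves are prescribed for the flaws, if their average charges lie outside the closure of Shearer's region, then some algorithm built from those moves takes exponential time under every flaw choice.

\section{Statement of Results}

Theorems~\ref{thm:simple}--\ref{thm:shearer} are convergence conditions, of which Theorem~\ref{thm:main} is the main one. Theorem~\ref{thm:formula} connects the charges that they use to~\eqref{eq:kappa}. Theorems~\ref{thm:sharp} and~\ref{thm:complete} concern sharpness. The application to Acyclic Edge Coloring is Theorem~\ref{thm:aec} in Section~\ref{sec:aec}.

\subsection{Setup}

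Fix a probability measure $\mu>0$ on $\Omega$. Let $T$ be the number of steps that the algorithm takes, let $\xi=\max_\sigma\theta(\sigma)/\mu(\sigma)$, and let $\Span(\theta)$ be the set of flaws that can be present in $\sigma_1$. For a vector $\psi$ and $S\subseteq[m]$ we write $\psi^S=\prod_{j\in S}\psi_j$.

Our method is to move weight between the outcomes of an action before computing its charge. This happens only in the analysis, and the algorithm is not changed.

\begin{definition}
A \emph{tilt} for $f_i$ is a positive function $\omega$ on the $i$-arcs. For $\lambda\in[0,\infty]$, it is \emph{$\lambda$-fair} if for every $\sigma\in f_i$, with $\tau$ drawn from $\rho_i(\sigma,\cdot)$,
\[
\E\ln\omega(\sigma,\tau)\ge0\quad(\lambda=0),\qquad
\E\,\omega(\sigma,\tau)^{-\lambda}\le1\quad(0<\lambda<\infty),\qquad
\omega(\sigma,\tau)\ge1\ \text{always}\quad(\lambda=\infty).
\]
The \emph{charge of order $\lambda$} of $f_i$ is $\gamma_i^{(\lambda)}=\inf\{\gamma_i(\omega):\omega\text{ is $\lambda$-fair}\}$, where
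\begin{equation}\label{eq:tilted}
\gamma_i(\omega)=\max_{\tau\in\Omega}\frac1{\mu(\tau)}\sum_{\sigma\in f_i}\mu(\sigma)\rho_i(\sigma,\tau)\,\omega(\sigma,\tau)\enspace .
\end{equation}
\end{definition}

By the power mean inequality, a $\lambda$-fair tilt is $\lambda'$-fair for all $\lambda'\le\lambda$. So $\gamma_i^{(\lambda)}$ is non-decreasing in $\lambda$. Clearly $\gamma_i^{(\infty)}=\gamma_i$, and Theorem~\ref{thm:formula} will show that $\gamma_i^{(0)}=\kappa_i$.

\begin{definition}
Let $\zeta\in(0,1)$ and $\Psi\ge1$. An algorithm is \emph{$(\zeta,\Psi,\lambda)$-convergent} if
\begin{align}
\E\,T&\le\frac{\KL(\theta\|\mu)+\ln\Psi}{\ln(1/\zeta)}\enspace ,\label{eq:mean}\\
\Pr[T\ge t]&\le\bigl(\xi\,\Psi\,\zeta^{t}\bigr)^{\lambda/(1+\lambda)}\quad\text{for every integer }t\ge1\enspace ,\label{eq:tail}
\end{align}
where the exponent is $1$ when $\lambda=\infty$.
\end{definition}

Put $T_0=\log_2(\xi\Psi)$ and $\delta=1-\zeta$. For $\lambda>0$, inequality~\eqref{eq:tail} gives termination within $(T_0+(1+1/\lambda)s)/\delta$ steps with probability at least $1-2^{-s}$. For $\lambda=0$ it is vacuous. In that case the same success probability is reached by $s$ independent runs, each cut off at twice the bound in~\eqref{eq:mean}.

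\subsection{Flaws Addressed in a Fixed Order}

The \emph{fixed-order rule} always addresses the present flaw of least index. The numbering of the flaws is arbitrary.

\begin{theorem}\label{thm:simple}
Suppose that there are $\zeta\in(0,1)$ and positive numbers $\{\psi_i\}$ such that for every $i\in[m]$,
\begin{equation}\label{eq:simple}
\frac{\kappa_i}{\psi_i}\sum_{S\subseteq\Gamma(i)}\psi^S\le\zeta\enspace .
\end{equation}
Then the fixed-order rule satisfies~\eqref{eq:mean} with $\Psi=\prod_{j\in\Span(\theta)}(1+\psi_j)$.
\end{theorem}

\subsection{The General Theorem}

Let $\mathcal W_t$ be the set of sequences that occur with positive probability as the first $t$ flaws addressed. We use the following notion from~\cite{AIK}, with the convention that the empty set is an allowed set of roots.

\begin{definition}\label{def:trace}
An algorithm is \emph{traceable} if there are families $\Roots\ni\emptyset$ and $\List(1),\ldots,\List(m)$ of subsets of $[m]$ with the following property. For each $t$, the set $\mathcal W_t$ injects into the unordered rooted forests with $t$ vertices labeled from $[m]$, in such a way that:
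\begin{enumerate}
\item each label occurs in the forest as often as it does in the sequence;
\item the roots have distinct labels, which form a member of $\Roots$;
\item the children of a vertex labeled $i$ have distinct labels, which form a member of $\List(i)$.
\end{enumerate}
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
Let $\lambda\in[0,\infty]$. Suppose that the algorithm is traceable and that there are $\zeta\in(0,1)$ and positive numbers $\{\psi_i\}$ such that for every $i\in[m]$,
\begin{equation}\label{eq:main}
\frac{\gamma_i^{(\lambda)}}{\psi_i}\sum_{S\in\List(i)}\psi^S\le\zeta\enspace .
\end{equation}
Then the algorithm is $(\zeta,\Psi,\lambda)$-convergent with $\Psi=\sum_{S\in\Roots}\psi^S$.
\end{theorem}

The case $\lambda=\infty$ is the main theorem of~\cite{AIK}. The hypothesis weakens as $\lambda$ decreases, and at $\lambda=0$ it involves only the average charges. The theorem applies to the fixed-order, recursive and lefthanded walks, all of which are traceable~\cite{AI,AIK}.

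\begin{remark}
If $\omega$ is $0$-fair and $|\ln\omega|\le b$, then $\ee^{\lambda b^2/2}\omega$ is $\lambda$-fair by Hoeffding's lemma. Hence $\gamma_i^{(\lambda)}\to\kappa_i$ as $\lambda\to0$, and a little slack at $\lambda=0$ can always be exchanged for an exponential tail.
\end{remark}

\subsection{The Point-to-Set and Shearer Conditions}

Following~\cite{AIS}, call $f_j$ \emph{primary} if addressing another flaw never removes it. Fix a set $P$ of primary flaws, possibly empty. An arc that introduces the set $B$ \emph{covers} $S$ if $B\cap P\subseteq S\subseteq B$. Let $\gamma_i^S(\omega)$ be the right-hand side of~\eqref{eq:tilted} with the sum restricted to the $i$-arcs that cover $S$.

\begin{theorem}\label{thm:p2s}
Suppose that there are $\lambda$-fair tilts $\{\omega_i\}$, a number $\zeta\in(0,1)$ and positive numbers $\{\psi_i\}$ such that for every $i\in[m]$,
\begin{equation}\label{eq:p2s}
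\frac1{\psi_i}\sum_{S\subseteq[m]}\gamma_i^S(\omega_i)\,\psi^S\le\zeta\enspace .
\end{equation}
Then the fixed-order rule is $(\zeta,\Psi,\lambda)$-convergent with
\[
\Psi=\prod_{j\in\Span(\theta)}(1+\psi_j)\prod_{j\in P}\max\{1,1/\psi_j\}\enspace .
\]
\end{theorem}

Taking $\omega_i\equiv1$ and $\lambda=\infty$, and letting $P$ consist of all primary flaws, gives the main theorem of~\cite{AIS}.

Next, let $G$ be an undirected graph on $[m]$. Let $\Gamma^+(i)$ consist of $i$ and its neighbors, and let $\Gamma^+(I)=\bigcup_{i\in I}\Gamma^+(i)$. The transitions \emph{respect} $G$ if $\Gamma(i)\subseteq\Gamma^+(i)$ for all $i$. For an independent set $I$ put
\[
q_I(p)=\sum_{J\supseteq I,\ J\text{ independent}}(-1)^{|J\setminus I|}\,p^J\enspace .
\]
\emph{Shearer's region} $\Sh(G)$ is the open set of positive vectors $p$ with $q_I(p)>0$ for every independent $I$. The \emph{round-based rule} of~\cite{HV} begins each round with $I=\emptyset$. As long as a flaw outside $\Gamma^+(I)$ is present, it addresses the least such flaw and adds it to $I$.

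\begin{theorem}\label{thm:shearer}
Suppose that the transitions respect $G$ and that, for some $p\in\Sh(G)$ and $\zeta\in(0,1)$,
\begin{equation}\label{eq:shearer}
\gamma_i^{(\lambda)}\le\zeta p_i\quad\text{for every }i\in[m]\enspace .
\end{equation}
Then the round-based rule is $(\zeta,1/q_\emptyset(p),\lambda)$-convergent.
\end{theorem}

For $\lambda=\infty$ this is Kolmogorov's condition~\cite{Kol}. Any criterion that implies Shearer's, such as a level of the recent hierarchy of Achlioptas and Kritharidis~\cite{AK}, may thus be applied to average charges.

\subsection{Computing the Average Charge}

We write $H$ for Shannon entropy.

\begin{theorem}\label{thm:formula}
For every flaw, $\gamma_i^{(0)}=\kappa_i$ and $\mu(f_i)\le\kappa_i\le\gamma_i$. Moreover, with $\sigma$ drawn from $\nu$ and $\tau$ from $\rho_i(\sigma,\cdot)$,
\begin{equation}\label{eq:entropy}
\ln\kappa_i=\max_\nu\Bigl[H(\sigma\mid\tau)-H(\tau\mid\sigma)+\E\ln\frac{\mu(\sigma)}{\mu(\tau)}\Bigr]\enspace .
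\end{equation}
\end{theorem}

Suppose that the transitions are \emph{atomic}, meaning that at most one $i$-arc enters each state. Then $H(\sigma\mid\tau)=0$ and the expression in~\eqref{eq:entropy} is linear in $\nu$, so
\begin{equation}\label{eq:atomic}
\ln\kappa_i=\max_{\sigma\in f_i}\ \sum_\tau\rho_i(\sigma,\tau)\ln\frac{\mu(\sigma)\rho_i(\sigma,\tau)}{\mu(\tau)}\enspace .
\end{equation}
Replacing the average over $\tau$ in~\eqref{eq:atomic} by a maximum gives $\ln\gamma_i$.

\begin{remark}
Suppose that $\KL(\rho_i(\sigma,\cdot)\|\rho_i^*(\sigma,\cdot))\le\epsilon$ for all $\sigma\in f_i$, where $\rho_i^*$ is a resampling oracle. Then the tilt $\ee^\epsilon\rho_i^*/\rho_i$ is $0$-fair, and so $\kappa_i\le\ee^\epsilon\mu(f_i)$. Resampling oracles therefore need to be accurate only in relative entropy.
\end{remark}

\subsection{Sharpness}

Shearer's examples show that Theorem~\ref{thm:shearer} is tight for certain transitions. We show that it is tight whichever random experiment is used to address each flaw.

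A \emph{move} $K=(X,f,\rho)$ consists of a finite set $X$, a non-empty $f\subseteq X$, and a distribution $\rho(x,\cdot)$ on $X$ for each $x\in f$. Its average charge under the uniform measure is given by
\[
\ln\kappa(K)=\max_\nu\,[H(\nu)-H(\nu\rho)]\enspace ,
\]
where $\nu$ ranges over the distributions on $f$. We say that $f_i$ is \emph{addressed by $K$} if addressing it has three stages. First, an injective map sends $\sigma\in f_i$ to a pair $(x,y)$ with $x\in f$. Second, $x'$ is drawn from $\rho(x,\cdot)$. Third, $(x',y)$ is sent to a state of $\Omega$ by a map that is injective on the pairs that can occur. Thus everything outside the move is deterministic and loses no information.

\begin{theorem}\label{thm:sharp}
Fix an undirected graph $G$ on $[m]$ and moves $K_1,\ldots,K_m$, and let $\kappa=(\kappa(K_i))_{i\in[m]}$. Consider the instances that respect $G$ and in which each $f_i$ is addressed by $K_i$.
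\begin{enumerate}
\item[(a)] If $\kappa\in\Sh(G)$, there is a constant $C$ such that, on every such instance and from every initial state, the round-based rule has $\E\,T\le C(1+\ln|\Omega|)$.
\item[(b)] If $\kappa$ is outside the closure of $\Sh(G)$, there is a constant $c>0$ and there are such instances with $|\Omega|$ arbitrarily large in which, from some initial state, every flaw choice rule has $\E\,T\ge|\Omega|^c$.
\end{enumerate}
\end{theorem}

One may ask whether worst-case charges could do as well with a better choice of $\mu$. The next theorem shows that they cannot. Note that a rule which picks the flaw as a function of the current state can always be described by disjoint flaws: shrink each flaw to the states in which it is picked.

\begin{theorem}\label{thm:complete}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that the flaws are disjoint and that the algorithm terminates almost surely from every state. Then, for every $\eta>0$, Theorem~\ref{thm:main} applies with $\lambda=0$ and a measure $\mu$ for which the bound in~\eqref{eq:mean} is at most $\E\,T+\eta$.
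\item[(b)] For every $m$ there is such an instance with $m$ flaws and $\E\,T=2$ in which, for $\lambda=\infty$, each of~\eqref{eq:main}, \eqref{eq:p2s} and~\eqref{eq:shearer} forces $\zeta\ge m/4$, however $\mu$ and the other parameters are chosen.
\end{enumerate}
\end{theorem}

The proof of part (a) shows that average charges subsume drift arguments of Foster's type~\cite{Foster}. In Section~\ref{sec:aec} we treat some flaws by drift and the others by the local lemma.

\subsection{Comparison with Earlier Uses of Entropy}

In the absence of noise, the condition of~\cite{AIV} reads $\sum_{j\in\Gamma(i)\cup\{i\}}\chi_j<1/4$. Here $\chi_j$ is the largest number of $j$-arcs entering a state, multiplied by $\max_\sigma\ee^{-H(\rho_j(\sigma,\cdot))}$. For uniform $\mu$, equation~\eqref{eq:entropy} gives $\kappa_j\le\chi_j$, so their condition implies~\eqref{eq:simple} with $\psi_j=2\chi_j$. (They discard the arcs that the flaw choice rule never uses. The same may be done in Theorems~\ref{thm:simple}--\ref{thm:shearer}, with no change to the proofs.) We do not consider their noise model, nor the correlated random sources of Xu~\cite{Xu}.

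It is pointed out in~\cite{AIS} that the point-to-set condition remains valid when the charges are measured in any operator norm. The proof of Theorem~\ref{thm:complete}(b) applies to that extension as well.

The right-hand side of~\eqref{eq:kappa} is known in physics. It is the \emph{thermodynamic capacity} of Faist, Berta and Brand\~ao~\cite{FBB}, who showed that it is the work cost per copy of implementing many copies of a process. Theorem~\ref{thm:sharp} is similar in spirit, although its proof does not use their result.

\section{Bounding the Weights of Trajectories}\label{sec:weights}

Fix a tilt $\omega_i$ for each flaw. Let $\mathcal T_n$ be the set of trajectories that occur with positive probability when the algorithm is run for $\min\{T,n\}$ steps. For $\Sigma=\sigma_1\xrightarrow{w_1}\cdots\xrightarrow{w_t}\sigma_{t+1}$ put $|\Sigma|=t$ and
\[
\mathrm{wt}(\Sigma)=\mu(\sigma_1)\prod_{k=1}^t\rho_{w_k}(\sigma_k,\sigma_{k+1})\,\omega_{w_k}(\sigma_k,\sigma_{k+1})\enspace .
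\]
The weight of a trajectory may be far below its probability. Fairness ensures that this does not happen for typical trajectories. The next lemma makes this precise by an exponential change of measure, a standard device in large deviations.

\begin{lemma}\label{lem:transfer}
Let the tilts be $\lambda$-fair and let $\zeta\in(0,1)$. If for every $n\ge1$,
\begin{equation}\label{eq:budget}
\sum_{\Sigma\in\mathcal T_n}\mathrm{wt}(\Sigma)\,\zeta^{-|\Sigma|}\le\Psi\enspace ,
\end{equation}
then the algorithm is $(\zeta,\Psi,\lambda)$-convergent.
\end{lemma}

\begin{proof}
Let $T_n=\min\{T,n\}$ and $Y_n=\prod_{k\le T_n}\omega_{w_k}(\sigma_k,\sigma_{k+1})$. Inequality~\eqref{eq:budget} says that
\begin{equation}\label{eq:moment}
\E\Bigl[\frac{\mu(\sigma_1)}{\theta(\sigma_1)}\,Y_n\,\zeta^{-T_n}\Bigr]\le\Psi\enspace .
\end{equation}
By Jensen's inequality,
\[
-\KL(\theta\|\mu)+\E\ln Y_n+\ln(1/\zeta)\,\E\,T_n\le\ln\Psi\enspace .
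\]
The tilts are $0$-fair, so $\ln Y_n$ is a submartingale starting at $0$, and $\E\ln Y_n\ge0$. Letting $n\to\infty$ gives~\eqref{eq:mean}.

For~\eqref{eq:tail}, take $n=t$ in~\eqref{eq:moment} to get $\E[Y_t\mathbf 1_{T\ge t}]\le\xi\Psi\zeta^t$. If $\lambda=\infty$, then $Y_t\ge1$ and we are done. If $0<\lambda<\infty$, then $Y_n^{-\lambda}$ is a supermartingale starting at $1$, and H\"older's inequality gives
\[
\Pr[T\ge t]=\E\Bigl[(Y_t\mathbf 1_{T\ge t})^{\frac\lambda{1+\lambda}}\,(Y_t^{-\lambda})^{\frac1{1+\lambda}}\Bigr]\le(\xi\Psi\zeta^t)^{\frac\lambda{1+\lambda}}\enspace .\qedhere
\]
\end{proof}

To verify~\eqref{eq:budget} we use the induction of~\cite[Lemma~1]{AIK}, which does not require the weights to be probabilities.

\begin{lemma}\label{lem:product}
The trajectories of length $t$ that address $w_1,\ldots,w_t$ have total weight at most $\prod_k\gamma_{w_k}(\omega_{w_k})$. Those among them whose $k$-th arc covers $S_k$ for every $k$ have total weight at most $\prod_k\gamma_{w_k}^{S_k}(\omega_{w_k})$.
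\end{lemma}

\begin{proof}
Let $M_k$ be the matrix with entries $\rho_{w_k}(\sigma,\tau)\omega_{w_k}(\sigma,\tau)$ on the arcs allowed at step $k$, and $0$ elsewhere. View $\mu$ as a row vector. The total weight is at most $\mu M_1\cdots M_t\mathbf 1$. If $g_k$ is the $k$-th factor of the claimed bound, then $\mu M_k\le g_k\mu$ entrywise, by definition. Apply this for $k=1,\ldots,t$ in turn.
\end{proof}

\section{Proof of Theorems~\ref{thm:simple}--\ref{thm:formula}}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $F(\nu)$ denote the expression maximized in~\eqref{eq:kappa}. Since $H(\sigma)-H(\tau)=H(\sigma\mid\tau)-H(\tau\mid\sigma)$, it equals the expression maximized in~\eqref{eq:entropy}.

Let $\omega$ be $0$-fair and let $g=\gamma_i(\omega)$. The numbers $b(\sigma\mid\tau)=\mu(\sigma)\rho_i(\sigma,\tau)\omega(\sigma,\tau)/(g\mu(\tau))$ sum to at most $1$ for each $\tau$. By Gibbs' inequality, for every $\nu$,
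\[
H(\sigma\mid\tau)\le-\E\ln b(\sigma\mid\tau)=\ln g+H(\tau\mid\sigma)-\E\ln\frac{\mu(\sigma)}{\mu(\tau)}-\E\ln\omega(\sigma,\tau)\enspace .
\]
Thus $F(\nu)\le\ln g$, and so $\kappa_i\le\gamma_i^{(0)}$.

For the converse, let $b$ range over the convex set of families $(b(\cdot\mid\tau))_{\tau\in\Omega}$ of strictly positive distributions on $f_i$, and put
\[
\Phi(\nu,b)=\E\ln\frac{\mu(\sigma)\rho_i(\sigma,\tau)}{\mu(\tau)\,b(\sigma\mid\tau)}\enspace .
\]
Then $F(\nu)=\inf_b\Phi(\nu,b)$. The function $\Phi$ is continuous, linear in $\nu$ and convex in $b$, and $\nu$ ranges over a compact convex set. Sion's minimax theorem~\cite{Sion} therefore gives $\ln\kappa_i=\inf_b\max_\nu\Phi(\nu,b)$. So for any $g>\kappa_i$ there is a $b$ with $\Phi(\nu,b)\le\ln g$ for every point mass $\nu$. This says that the tilt
\[
\omega(\sigma,\tau)=\frac{g\,\mu(\tau)\,b(\sigma\mid\tau)}{\mu(\sigma)\rho_i(\sigma,\tau)}
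\]
is $0$-fair. It has $\gamma_i(\omega)\le g$, whence $\gamma_i^{(0)}\le\kappa_i$.

Finally, $\gamma_i^{(0)}\le\gamma_i^{(\infty)}=\gamma_i$, while taking $\nu=\mu(\cdot\mid f_i)$ in~\eqref{eq:kappa} gives $\kappa_i\ge\mu(f_i)$.
\end{proof}

The bounds~\eqref{eq:mean} and~\eqref{eq:tail} are continuous in $\zeta$. In proving Theorems~\ref{thm:main} and~\ref{thm:shearer} we may therefore increase $\zeta$ slightly, and assume that the hypothesis holds with $\gamma_i^{(\lambda)}$ replaced by $g_i=\gamma_i(\omega_i)$ for some $\lambda$-fair tilts $\omega_i$. By Lemmas~\ref{lem:transfer} and~\ref{lem:product} it then suffices to show that
\begin{equation}\label{eq:words}
\sum_{t\ge0}\ \sum_{W\in\mathcal W_t}\ \prod_{k=1}^t\frac{g_{w_k}}\zeta\le\Psi\enspace .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give a vertex labeled $i$ the value $g_i/\zeta$, and give a forest the product of the values of its vertices. Consider the trees that obey the third requirement of Definition~\ref{def:trace}, have root label $i$, and have at most $h$ levels. Let $a_i(h)$ be their total value. Then $a_i(0)=0$ and
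\[
a_i(h+1)=\frac{g_i}\zeta\sum_{S\in\List(i)}\prod_{j\in S}a_j(h)\enspace .
\]
By~\eqref{eq:main} and induction, $a_i(h)\le\psi_i$ for all $h$. So the admissible forests of all sizes together have value at most $\sum_{S\in\Roots}\psi^S$. Traceability now gives~\eqref{eq:words}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shearer}]
We argue as in~\cite{HV,Kol}. During a round the set $U(\sigma)\setminus\Gamma^+(I)$ only shrinks. Hence the flaws of a round are addressed in increasing order, and all of them were present when the round began. When the round ends, $U(\sigma)\subseteq\Gamma^+(I)$.

Recording the set of flaws addressed in each round therefore injects $\bigcup_t\mathcal W_t$ into the finite sequences $(I_1,\ldots,I_r)$, $r\ge0$, of non-empty independent sets with $I_{j+1}\subseteq\Gamma^+(I_j)$. Kolipaka and Szegedy~\cite{KS} proved that for $p\in\Sh(G)$ the sum of $\prod_jp^{I_j}$ over all such sequences is $1/q_\emptyset(p)$. Since $g_i/\zeta\le p_i$, we obtain~\eqref{eq:words}.
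\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p2s}]
We verify~\eqref{eq:budget} using a variant of the witness sequences of~\cite{AIS}. Let $\Sigma\in\mathcal T_n$ have length $t$. For $1\le k\le t+1$, let $L_k$ consist of those $j\in U(\sigma_k)$ that either belong to $P$, or stay present until they are addressed in one of the steps $k,\ldots,t$. Then $L_{t+1}\subseteq P$. For $k\le t$ we have $w_k=\min L_k$ and $L_k\setminus\{w_k\}\subseteq L_{k+1}$. Define the \emph{record} of $\Sigma$ to be $(S_0,\ldots,S_t)$, where
\[
S_0=L_1\subseteq\Span(\theta),\qquad S_k=L_{k+1}\setminus(L_k\setminus\{w_k\})\enspace .
\]
The sets $S_0,\ldots,S_{k-1}$ determine $L_k$, and hence $w_k$.

We claim that the $k$-th arc covers $S_k$. If $j\in L_{k+1}$ lies in $U(\sigma_k)\setminus\{w_k\}$, then it lies in $L_k\setminus\{w_k\}$. So every member of $S_k$ is introduced by the arc. Conversely, a member of $P$ that is introduced by the arc lies in $L_{k+1}$ and not in $L_k\setminus\{w_k\}$, so it lies in $S_k$.

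Put $\pi_i(S)=\gamma_i^S(\omega_i)\psi^S/(\zeta\psi_i)$, so that $\sum_S\pi_i(S)\le1$ by~\eqref{eq:p2s}. We have $\psi^{L_{t+1}}=\psi^{S_0}\prod_{k=1}^t\psi^{S_k}/\psi_{w_k}$. By Lemma~\ref{lem:product}, the trajectories with a given record therefore contribute to~\eqref{eq:budget} at most
\[
\zeta^{-t}\prod_{k=1}^t\gamma_{w_k}^{S_k}(\omega_{w_k})
=\frac{\psi^{S_0}}{\psi^{L_{t+1}}}\prod_{k=1}^t\pi_{w_k}(S_k)
\le\psi^{S_0}\prod_{j\in P}\max\{1,1/\psi_j\}\prod_{k=1}^t\pi_{w_k}(S_k)\enspace .
\]
No record is a proper prefix of another, because a record with $t<n$ has $L_{t+1}=\emptyset$. So for fixed $S_0$ the products $\prod_k\pi_{w_k}(S_k)$ are probabilities of disjoint events in the process that draws each $S_k$ from $\pi_{w_k}$ and halts with the leftover probability. They sum to at most $1$, and summing over $S_0$ gives~\eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
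Take $P=\emptyset$ and $\lambda=0$ in Theorem~\ref{thm:p2s}. We have $\gamma_i^S(\omega)\le\gamma_i(\omega)$, and $\gamma_i^S(\omega)=0$ unless $S\subseteq\Gamma(i)$. By Theorem~\ref{thm:formula}, the tilts can be chosen so that~\eqref{eq:p2s} holds with any $\zeta'>\zeta$. Let $\zeta'\to\zeta$.
\end{proof}

\section{Proof of Theorems~\ref{thm:sharp} and~\ref{thm:complete}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $\mu$ be uniform. The first and third stages of addressing $f_i$ are injective, so for every $\nu$,
\[
H(\sigma)-H(\tau)=H(x,y)-H(x',y)=H(x\mid y)-H(x'\mid y)\le\ln\kappa(K_i)\enspace .
\]
The last step applies the definition of $\kappa(K_i)$ to the law of $x$ given each value of $y$. Thus $\kappa_i\le\kappa(K_i)$. As $\Sh(G)$ is open, $\kappa/\zeta\in\Sh(G)$ for some $\zeta<1$. Now apply Theorem~\ref{thm:shearer}, using $\KL(\theta\|\mu)\le\ln|\Omega|$.
\end{proof}

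For part (b) we simulate a walk on Shearer's extremal example, which has no flawless state. An integer counter supplies the inputs of the moves and the choices of the simulated walk, and it absorbs the outputs of the moves. The run ends only if the counter overflows. The coding in the next lemma is a form of Duda's asymmetric numeral systems~\cite{Duda}, and we use it in the manner of bits-back coding~\cite{TBB}. Let $\mathbb N=\{1,2,\ldots\}$.

\begin{lemma}\label{lem:code}
For every strictly positive distribution $r$ on a finite set $A$ there is a bijection $(a,n)\mapsto\langle a,n\rangle_r$ from $A\times\mathbb N$ to $\mathbb N$ such that
\[
n/r(a)-|A|\le\langle a,n\rangle_r\le n/r(a)\enspace .
\]
\end{lemma}

\begin{proof}
List the pairs $(a,n)$ in non-decreasing order of the value $n/r(a)$, and let $\langle a,n\rangle_r$ be the position of $(a,n)$ in the list. At most $\sum_avr(a)=v$ pairs have value at most $v$, and at least $\sum_a(vr(a)-1)=v-|A|$ pairs have value less than $v$.
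\end{proof}

The inputs supplied by the counter will not be random. The next lemma shows that this does no harm.

\begin{lemma}\label{lem:equal}
Let $\nu$ attain the maximum that defines $\kappa(K)$, and let $\nu'=\nu\rho$. Then for every $x$ with $\nu(x)>0$,
\[
\sum_{x'}\rho(x,x')\ln\frac{\nu'(x')}{\nu(x)}=\ln\kappa(K)\enspace .
\]
\end{lemma}

\begin{proof}
The function $H(\nu)-H(\nu\rho)$ is differentiable on the distributions with the same support as $\nu$, and the left-hand side is its partial derivative with respect to $\nu(x)$. At a maximum these derivatives are all equal. Their average under $\nu$ is $H(\nu)-H(\nu')=\ln\kappa(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
\emph{The extremal example.} Let $u=\inf\{s>0:s\kappa\notin\Sh(G)\}$ and $p=u\kappa$. Then $0<u<1$, because $\Sh(G)$ contains all small positive vectors and $\kappa$ is outside its closure. Also $p\notin\Sh(G)$, and $q_I:=q_I(p)\ge0$ for every independent $I$.

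By M\"obius inversion, the $q_I$ form the law of a random independent set $\mathbf I$ with $\Pr[\mathbf I\supseteq J]=p^J$ for all independent $J$. Hence $\Pr[\mathbf I\supseteq J\cup\{i\}]=p_i\Pr[\mathbf I\supseteq J]$ for every $J$ disjoint from $\Gamma^+(i)$. By inclusion--exclusion, the event $i\in\mathbf I$ is independent of $\mathbf I\setminus\Gamma^+(i)$. So for every independent $I\ni i$,
\begin{equation}\label{eq:balance}
q_I=p_i\sum_{J:\ J\setminus\Gamma^+(i)=I\setminus\{i\}}q_J\enspace .
\end{equation}
In particular $q_I\ge p_iq_{I\setminus\{i\}}$. If $q_\emptyset$ were positive, every $q_I$ would be, contrary to $p\notin\Sh(G)$. Thus $\mathcal I=\{I:q_I>0\}$ consists of non-empty sets. For $i\in I\in\mathcal I$, equation~\eqref{eq:balance} shows that $r_{I,i}(J)=p_iq_J/q_I$ is a distribution on the sets $J\in\mathcal I$ with $J\setminus\Gamma^+(i)=I\setminus\{i\}$.

\emph{The instance.} Let $L$ be a large integer. The states are pairs $(I,N)\in\mathcal I\times\mathbb N$. Set $U(I,N)=I$ if $N\le L$, and $U(I,N)=\emptyset$ otherwise. Let $\nu_i,\nu_i'$ be given by Lemma~\ref{lem:equal} for $K_i$, each restricted to its support. To address $f_i$ at $(I,N)$:
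\begin{enumerate}
\item Write $N=\langle x,N_1\rangle_{\nu_i}$ and let $y=(I,N_1)$.
\item Apply $K_i$ to $x$, obtaining $x'$.
\item Let $N_2=\langle x',N_1\rangle_{\nu_i'}$, write $N_2=\langle J,N_3\rangle_{r_{I,i}}$, and move to $(J,N_3)$.
\end{enumerate}
The first stage is injective. So is the third: from $J$ we recover $I=(J\setminus\Gamma^+(i))\cup\{i\}$, then $N_2$, and then $x'$ and $N_1$. Since $J\setminus I\subseteq\Gamma^+(i)$, the transitions respect $G$. Let $\Omega$ consist of the flawed pairs and the pairs reachable from them in one step.

\emph{The running time.} Let $b$ bound the sizes of all the alphabets above. By Lemma~\ref{lem:code},
\[
N_1\le\nu_i(x)(N+b),\qquad N_2\le N_1/\nu_i'(x'),\qquad N_3\le\frac{p_iq_J}{q_I}(N_2+b)\enspace .
\]
So the potential $V(I,N)=N/q_I$ satisfies
\[
V(J,N_3)\le R\cdot V(I,N)+C_0,\qquad\text{where }R=\frac{p_i\,\nu_i(x)}{\nu_i'(x')}
\]
and $C_0\ge1$ does not depend on $L$. In particular $L\le|\Omega|=O(L)$.

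By Lemma~\ref{lem:equal}, $\E[\ln R\mid i,x]=\ln(p_i/\kappa(K_i))=\ln u<0$ for each of the finitely many pairs $(i,x)$. This is the derivative of $a\mapsto\E[R^a\mid i,x]$ at $0$. So there is an $a\in(0,1]$, independent of $L$, with $\E[R^a\mid i,x]\le1$ for all $(i,x)$. Since $v\mapsto v^a$ is subadditive, each step increases $V^a$ by at most $C_0$ in conditional expectation, whichever flaw is addressed.

Start from a state $\sigma_1=(I,1)$. Every flawless state has $V>L$, so
\[
L^a\Pr[T\le n]\le V(\sigma_1)^a+nC_0\enspace .
\]
For large $L$, taking $n=\lfloor L^a/(4C_0)\rfloor$ gives $\Pr[T\le n]\le1/2$. Hence $\E\,T\ge|\Omega|^{a/2}$ for all large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(a) Let $V(\sigma)$ be the expected running time from $\sigma$, which is finite because $\Omega$ is. Each step lowers $V$ by $1$ in expectation. Take $\mu\propto\ee^{-\beta V}$. Then $\ln\kappa_i\le\ln|\Omega|-\beta$ by~\eqref{eq:entropy}, and $\KL(\theta\|\mu)\le\beta\,\E\,T+\ln|\Omega|$.

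Representing each sequence by a path shows that the algorithm is traceable with $\Roots=\List(i)=\{S:|S|\le1\}$. With $\psi_i=1/m$ we may take $\Psi=2$ and $\zeta=2m|\Omega|\ee^{-\beta}$. For large $\beta$ the bound in~\eqref{eq:mean} is then at most
\[
\frac{\beta\,\E\,T+\ln(2|\Omega|)}{\beta-\ln(2m|\Omega|)}\enspace ,
\]
which tends to $\E\,T$ as $\beta\to\infty$.

(b) Let $\Omega=[m]^2\cup\{*\}$ and $f_i=\{i\}\times[m]$, and let $\theta$ be uniform on $[m]^2$. From $(i,j)$ move to $*$ with probability $1/2$, to $(j,i)$ with probability $1/4$, and to a uniformly random pair otherwise. Then $\E\,T=2$ and $\mathcal W_t=[m]^t$. The loop at $(i,i)$ gives $\gamma_i\ge1/4$ for every $\mu$.

If~\eqref{eq:main} holds for some $\zeta>0$, the proof of Theorem~\ref{thm:main} gives~\eqref{eq:words} with $g_i=\gamma_i$. Then $\sum_t(m/4\zeta)^t$ converges, so $\zeta>m/4$. In~\eqref{eq:shearer} the graph $G$ must be complete, so $\sum_ip_i<1$ and again $\zeta>m/4$.

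For~\eqref{eq:p2s}, the arcs between $(i,j)$ and $(j,i)$ give $\gamma_i^{\{j\}}(\omega_i)\,\gamma_j^{\{i\}}(\omega_j)\ge1/16$ for all $i,j$, because the tilts are at least $1$. The same holds in any operator norm, since the product of the two non-negative matrices has a diagonal entry of at least $1/16$. Sum~\eqref{eq:p2s} over $i$ and apply the AM--GM inequality to the terms $(i,\{j\})$ and $(j,\{i\})$. This gives $m\zeta\ge m^2/4$.
\end{proof}

\section{Application to Acyclic Edge Coloring}\label{sec:aec}

\subsection{Earlier Works and Statement of Result}

A proper edge coloring is \emph{acyclic} if every cycle receives at least three colors. It is conjectured that $\Delta+2$ colors suffice for every simple graph of maximum degree $\Delta$ (see~\cite{ASZ}). Cai, Perarnau, Reed and Watts~\cite{CPRW} proved that $(1+\epsilon)\Delta+O(1)$ colors suffice when the girth is large enough in terms of $\epsilon$. For $d$-degenerate graphs, the bound $\lceil2\Delta+4\sqrt{d\Delta}\rceil$ is obtained in~\cite{AIK}. The algorithm there works out, before coloring an edge, which colors would clash with an adjacent edge or close a bichromatic $4$-cycle.

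We analyze an algorithm that makes no such test. Each edge is given a palette in advance, and starts with a uniformly random color from it. To \emph{recolor} an edge is to draw from its whole palette again. \emph{Blind recoloring} is the fixed-order rule for the following flaws, with the pair flaws numbered first.
\begin{itemize}
\item A \emph{pair flaw} is present when two given adjacent edges have the same color. It is addressed by recoloring one of the two, designated in advance.
\item A \emph{cycle flaw} is present when the colors around a given cycle of length $2n+2$, $n\ge1$, repeat with period two. It is addressed by recoloring, independently, all edges of the cycle except two designated consecutive ones.
\end{itemize}
Flaws that the palettes make impossible are omitted. The flawless states are acyclic edge colorings. Each step takes polynomial time, since the bichromatic cycles of a proper coloring can be listed efficiently.

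\begin{theorem}\label{thm:aec}
Let $0<\epsilon\le1$ and let $G=(V,E)$ be a simple $d$-degenerate graph of maximum degree $\Delta$, where $1\le d\le\ee^{-20/\epsilon}\Delta$. In polynomial time one can assign palettes, using at most $(1+6\epsilon)\Delta$ colors in all, for which blind recoloring finds an acyclic edge coloring in at most $6|E|/\epsilon$ expected steps.
\end{theorem}

For $d=o(\Delta)$ the number of colors is asymptotically optimal. The saving of a factor of two over~\cite{AIK} is due to the palettes. The role of average charges is to show that the recoloring can be blind; see Remark~\ref{rem:fail}.

\subsection{Background}

Orient $G$ so that every out-degree is at most $d$. The first lemma is the cycle count that~\cite{AIK} attribute to Kr\'al'. We include its proof because we also need it for $4$-cycles.

\begin{lemma}\label{lem:cycles}
For every $n\ge1$, each edge lies in at most $(4d\Delta)^n$ cycles of length $2n+2$.
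\end{lemma}

\begin{proof}
A cycle of this length through $uv$ has $2n-1$ edges that avoid $u$ and $v$, and at least $n$ of them point the same way around the cycle. Starting from $u$ or $v$ and traveling that way, choose the other $2n$ vertices one at a time. At least $n$ of the choices are among out-neighbors. So there are at most $2\binom{2n}nd^n\Delta^n\le(4d\Delta)^n$ such cycles.
\end{proof}

\begin{lemma}\label{lem:palettes}
In polynomial time one can assign palettes, using at most $(1+6\epsilon)\Delta$ colors in all, with the following properties. Any two palettes are equal or disjoint. If the palette of $e$ has size $k_e$, then $k_e\ge\epsilon\Delta/2$, and at most $k_e/(1+\epsilon)$ edges adjacent to $e$ share it.
\end{lemma}

\begin{proof}
The Beck--Fiala theorem~\cite{BF} states that if every element lies in at most $d$ sets of a family, then the elements can be split in two, in polynomial time, so that every set $A$ has at most $|A|/2+d$ elements in each part. Each vertex of $G$ lies in at most $d$ in-neighborhoods.

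Let $h$ be the power of two in $[1/\epsilon,2/\epsilon)$. Repeated splitting gives a partition $V_1,\ldots,V_h$ of $V$ such that every vertex has at most $\Delta/h+2d$ in-neighbors in each part. Put $B=\Delta/h+3d\ge\epsilon\Delta/2$.

For $1\le j\le h$, let $E_j$ consist of the edges directed from $V_j$ to $V\setminus V_j$. Within $E_j$, the vertices of $V_j$ have degree at most $d$ and the others have degree at most $\Delta/h+2d$. So an edge of $E_j$ is adjacent to at most $B$ others. Let $E_0$ consist of the edges inside the parts. It has maximum degree at most $B$, so an edge of $E_0$ is adjacent to at most $2B$ others.

Give $E_0$ a palette of $\lceil2(1+\epsilon)B\rceil$ colors, and give each other $E_j$ its own palette of $\lceil(1+\epsilon)B\rceil$ colors. The total number of colors is at most
\[
(1+\epsilon)(h+2)B+h+1\le(1+5\epsilon)\Delta+27d/\epsilon\le(1+6\epsilon)\Delta\enspace .\qedhere
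\]
\end{proof}

\subsection{Applying the Framework}

\begin{proof}[Proof of Theorem~\ref{thm:aec}]
Let $\Omega$ be the product of the palettes of Lemma~\ref{lem:palettes}, so that $\theta$ is uniform on $\Omega$. Let $c(\sigma)$ be the number of pair flaws present in $\sigma$. Take
\[
\mu(\sigma)\propto\ee^{-\beta c(\sigma)},\qquad\beta=6/\epsilon\enspace .
\]
The algorithm makes no use of this measure. For proper coloring alone, the downward drift of the number of clashes is a known route to convergence~\cite{CdS}.

The transitions are atomic, since the edges that keep their colors determine the old colors of the recolored ones. If addressing $f_i$ recolors the set $R$ of edges, then~\eqref{eq:atomic} reads
\[
\ln\kappa_i=-\sum_{e\in R}\ln k_e+\beta\max_{\sigma\in f_i}\E[c(\tau)-c(\sigma)]\enspace .
\]
A recolored edge $e$ clashes with each adjacent edge of the same palette with probability $1/k_e$. So it takes part in at most $1/(1+\epsilon)\le1-\epsilon/2$ clashes in expectation. In the case of a pair flaw it took part in at least one clash before the step. Therefore
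\[
\kappa_i\le\frac{\ee^{-3}}{k_e}\quad\text{for a pair flaw containing }e,\qquad
\kappa_i\le\Bigl(\frac{2\ee^\beta}{\epsilon\Delta}\Bigr)^{2n}\quad\text{for a cycle of length }2n+2\enspace .
\]

Set $\psi_i=1/(2k_e)$ and $\psi_i=(12d\Delta)^{-n}$ in these two cases. By Lemmas~\ref{lem:cycles} and~\ref{lem:palettes}, the $\psi_j$ of the flaws involving a given edge sum to at most $1/2+\sum_{n\ge1}3^{-n}=1$. Every flaw in $\Gamma(i)$ involves an edge of $R$, so $\sum_{S\subseteq\Gamma(i)}\psi^S\le\ee^{|R|}$.

The left-hand side of~\eqref{eq:simple} is thus at most $2\ee^{-2}<1/2$ for a pair flaw. For a cycle flaw, using $\epsilon^{-2}\le\ee^{1/\epsilon}$, it is at most
\[
\Bigl(\frac{48\,\ee^{2+12/\epsilon}\,d}{\epsilon^2\Delta}\Bigr)^n\le\bigl(48\,\ee^{2-7/\epsilon}\bigr)^n<\frac12\enspace .
\]
So Theorem~\ref{thm:simple} applies with $\zeta=1/2$. Finally, $\ln\Psi\le\sum_j\psi_j\le|E|$ and $\KL(\theta\|\mu)\le\beta\,\E\,c(\sigma_1)\le3|E|/\epsilon$. Hence $\E\,T\le4|E|/(\epsilon\ln2)\le6|E|/\epsilon$.
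\end{proof}

\begin{remark}\label{rem:fail}
For $\epsilon\le1/4$, condition~\eqref{eq:simple} with $\gamma_i$ in place of $\kappa_i$ fails for this algorithm under every measure. Indeed, a vertex of degree $\Delta$ has $b+1\ge(\Delta-d)/h$ incoming edges that share a palette, of size $k\le2.5B+1$. Each pair flaw among these edges has $\gamma_i\ge1/k$, because recoloring may leave the state unchanged, and each can introduce $b$ such flaws. The one with the least $\psi_i$ then requires $k>(1+\psi_i)^b/\psi_i>\ee(b-1)$. This is false, since $\Delta/h\ge1000d$.
\end{remark}

\end{document}
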